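# Step-Size Limits and Energy Gain of the Finite-Memory LMS Filter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The finite-memory LMS filter of Hassibi and Kailath takes a gradient descent step on each new sample, and a gradient ascent step on the same sample $L\ge2$ steps later. We ask whether this "downdating" preserves the stability and robustness of LMS. Let $\alpha$ be the learning rate times the largest squared input norm. With two or more weights, the critical $\alpha$ for stability under all inputs is of order $1/L^2$, and we locate it within a factor $\pi^2/4$. Over stationary sinusoidal inputs it is exactly $(L^2-L+\frac12)^{-1/2}$. For independent inputs uniform on a sphere in $\mathbb R^n$, with $\alpha<\sqrt2$, $n\to\infty$ and $L/n\to\ell$, the limiting mean-square stability boundary is $\alpha^2\ell=2\arctan\frac{2-\alpha^2}{10-\alpha^2}$. Over inputs of constant norm, the worst-case $H^\infty$ norm at the best learning rate is $(1.449\ldots)L+O(1)$, whereas that of LMS is at most one. The optimality asserted for this filter at $\alpha=1$ therefore fails. Withdrawing each correction gradually restores unit disturbance gain for $\alpha\le1$.

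## 1. INTRODUCTION

An adaptive filter working in a changing environment has to discard old data. For least-squares filters this can be done exactly, by subtracting the expired sample from the normal equations (see e.g. [4]). Least-squares filters can amplify disturbances, however [3], whereas LMS with a suitable learning rate cannot [2]. This makes a sliding-window version of LMS attractive.

Such a version appears in Corollary 1 of [1], where it is stated to be $H^\infty$ optimal. It removes the oldest sample by an LMS step with the sign reversed. The same device is now common in machine unlearning, where it is known to remove data only imperfectly [7, 8]. We know of no analysis of what happens when this recursion runs indefinitely. The nearest classical results concern LMS with delayed updates, whose admissible step size is inversely proportional to the delay [5, 6].

In this paper we find the step-size limits of the downdated filter for arbitrary, stationary and white inputs. They scale as $L^{-2}$, $L^{-1}$ and (for long filters and large $L/n$) $(n/L)^{1/2}$. We also determine its best worst-case gain up to an additive constant, and give a robust replacement. The main tool is an exact relation between the residuals at which samples enter and leave the window. We combine it with the usual energy relation for gradient steps [2, 9]. For white inputs we use a leave-one-out argument, as in the dynamical mean-field theory of learning [10]. Proofs are in the Appendix.

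## 2. ROBUSTNESS AND DOWNDATING

We observe real data
$$d_i=h_i^Tw+v_i,\qquad i\ge0,$$
with known inputs $h_i\in\mathbb R^n$, unknown weights $w$ and unknown disturbances $v_i$. Put $h_i=0$ for $i<0$. Starting from a guess $w_{-1}$, the finite-memory LMS filter of [1] computes
$$w^d_{i-1}=w_{i-1}-\mu h_{i-L}(d_{i-L}-h_{i-L}^Tw_{i-1}),\qquad
w_i=w^d_{i-1}+\mu h_i(d_i-h_i^Tw^d_{i-1}).\tag{1}$$
We write
$$\alpha=\mu\sup_i|h_i|^2,\qquad x_i=w-w_i,\qquad e_i=h_i^T(w-w^d_{i-1})$$
for the normalized step size, the weight error and the prediction error. Throughout, $L\ge2$ and $0<\alpha<2$. The choice in [1] is $\alpha=1$.

An update followed at once by its downdate multiplies the weight error by $I-\mu^2|h|^2hh^T$, which cannot enlarge it if $\alpha\le\sqrt2$. In (1), other steps come between the two, and these need not commute. So we must ask:

*can the attempt to forget old data itself make the errors grow?*

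We measure amplification as follows.

**Definition 1 (Worst-Case Gain)** Let $\gamma(\alpha,L)$ be the infimum of the numbers $\gamma\ge0$ with the following property. For every $n$ and every input with $\mu|h_i|^2=\alpha$ for all $i\ge0$, there is a constant $C$ such that
$$\sum_{i<N}e_i^2\le C|w-w_{-1}|^2+\gamma^2\sum_{i<N}v_i^2\qquad\text{for all }N,\ w,\ \{v_i\}.$$
If there is no such number, $\gamma(\alpha,L)=\infty$.

Since $C$ is free, a lower bound on $\gamma(\alpha,L)$ holds whatever weight is given to the initial error. For LMS with $\alpha\le1$ one may take $\gamma=1$ and $C=1/\mu$ [2].

### 2.1. Problem Formulations

The $H^\infty$ guarantee for LMS assumes only a bound on the inputs. We begin with the same assumption.

**Problem 1 (Arbitrary Inputs)** For which $\alpha$ does the noise-free weight error stay bounded for every input?

The worst inputs may depend on abrupt changes. To exclude these, call an input *stationary* if $h_i=U^ih_0$ for an orthogonal matrix $U$. Its entries are then sums of sinusoids, and $h_i^Th_j$ depends only on $i-j$.

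**Problem 2 (Stationary Inputs)** For which $\alpha$ is the filter stable for every stationary input?

For typical behaviour, let $u_i$, $i\in\mathbb Z$, be independent and uniform on the unit sphere of $\mathbb R^n$, and take $h_i=\sqrt{\alpha/\mu}\,u_i$. Suppose a fixed unit error $x_0$ is introduced into a filter whose window is already full. It propagates according to
$$x_i=(I-\alpha u_iu_i^T)(I+\alpha u_{i-L}u_{i-L}^T)\,x_{i-1},\qquad i\ge1.\tag{2}$$
Every input occurs twice, so this is not a product of independent matrices.

**Problem 3 (White Inputs)** For large $n$ and $L$, when does $E|x_i|^2$ in (2) decay?

Finally, one might hope to recover the robustness of LMS by adapting slowly enough.

**Problem 4 (Energy Gain)** How small can $\gamma(\alpha,L)$ be made by the choice of $\alpha$?

### 2.2. Solutions

Define
$$\alpha_-=\frac1{(L-\frac12)^2+\frac12},\qquad
\alpha_+=\frac1{\eta^2+\frac12},\qquad
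\eta=\frac1{2\sin\frac{\pi}{4L-2}}.$$
Since $\eta\ge(2L-1)/\pi$, we have $\alpha_+\le\pi^2/(2L-1)^2$ and $\alpha_+/\alpha_-\le\pi^2/4$. Also $\alpha_-\ge1/L^2$.

**Theorem 1 (Solution to Problem 1)** *Let $v_i=0$ for all $i$.*

*(a) If $\alpha\le\alpha_-$, then $|x_i|\le|x_{-1}|$ for every $n$, every input and every $i$.*

*(b) If $\alpha>\alpha_+$, there are a periodic input in $\mathbb R^2$ and an initial error for which the weight errors and the peak prediction errors grow exponentially.*

Note that $1/\eta$ is the classical step-size limit for gradient descent with delay $L-1$ [5]. Downdating requires a step of the order of its square. For small $\alpha$, each sample leaves behind damping of order $\alpha^2$, while noncommutativity can supply growth of order $\alpha^3L^2$.

**Theorem 2 (Solution to Problem 2)** *Let $v_i=0$ for all $i$, and put*
$$\alpha_s=(L^2-L+\tfrac12)^{-1/2}.$$

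*(a) If $\alpha<\alpha_s$, then $x_i\to0$ exponentially for every stationary input that spans $\mathbb R^n$.*

*(b) If $\alpha>\alpha_s$, then for all sufficiently small $\varphi>0$ the input $h_i=\sqrt{\alpha/\mu}\,(\cos i\varphi,\sin i\varphi)^T$ makes $x_i$ grow exponentially for some initial error.*

Thus a single slow sinusoid attains the limit for the whole stationary class.

**Theorem 3 (Solution to Problem 3)** *Fix $0<\alpha<\sqrt2$, and let $n\to\infty$ with $L/n\to\ell\in(0,\infty)$. Then $E|x_{\lfloor tn\rfloor}|^2$ in (2) converges to a function $Q(t)$, uniformly on bounded intervals. Put*
$$\ell_*=\frac2{\alpha^2}\arctan\frac{2-\alpha^2}{10-\alpha^2}.\tag{3}$$
*The exponent $\limsup_{t\to\infty}t^{-1}\log Q(t)$ is negative if $\ell<\ell_*$ and positive if $\ell>\ell_*$.*

Note that $\alpha=1$ gives $\ell_*=2\arctan\frac19=0.2213\ldots$. In this limit the filter of [1] is stable only for windows far too short to determine the weights. For small $\alpha$ the condition becomes $\alpha^2L/n<0.394\ldots$.

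For the last result, let
$$s_L=\max_\theta\,2\Big|\sum_{m=1}^{L-1}\sin m\theta\Big|.$$
Summing the sines gives $s_L=c_0L+O(1)$, where $c_0=\max_{t>0}2(1-\cos t)/t=1.449\ldots$.

**Theorem 4 (Solution to Problem 4)** *For every $0<\alpha<2$,*
$$\gamma(\alpha,L)\ge\sqrt{1+s_L^2}-6.$$
*Moreover,*
$$\lim_{\alpha\to0}\gamma(\alpha,L)=\sqrt{1+s_L^2}.$$
*Hence $\inf_\alpha\gamma(\alpha,L)=c_0L+O(1)$. The lower bounds need only three weights.*

Slow adaptation therefore gives stability but not robustness. The proof exhibits a resonance whose peak does not fall as the learning rate tends to zero.

### 2.3. Gradual Downdating

**Problem 5 (Robust Downdating)** Find a filter that uses $O(n)$ operations per step, withdraws each correction completely within $L$ steps, and does not amplify disturbances.

It suffices to store each correction and withdraw it in equal instalments:
$$w_{i-1}=w_{-1}+\mu\sum_{m=1}^{L-1}\Big(1-\frac mL\Big)h_{i-m}p_{i-m},\qquad p_i=d_i-h_i^Tw_{i-1}.\tag{4}$$
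With the running sum $b_i=\mu\sum_{m=1}^{L-1}h_{i-m}p_{i-m}$, this reads $w_i=w_{i-1}+(1-\frac1L)\mu h_ip_i-b_i/L$.

**Theorem 5 (Solution to Problem 5)** *If $\alpha\le1$, the filter (4) satisfies, for all inputs, disturbances and $N\ge1$,*
$$\sum_{i<N}\big(h_i^T(w-w_{i-1})\big)^2\le\frac{N+L-1}{L}\,\mu^{-1}|w-w_{-1}|^2+\sum_{i<N}v_i^2.\tag{5}$$
*For $\alpha=1$ and $N\equiv1\pmod L$, no filter that returns to $w_{-1}$ after $L-1$ zero inputs satisfies (5) with a factor less than one on the right.*

Note that the initial error is charged once per window. The corrections in (4) still depend on earlier estimates, so the filter is not a function of the last $L$ samples alone. Shrinking and truncating old corrections is familiar from kernel methods [11], and the proof uses a compactly supported positive definite taper, as in [12].

## 3. AN EXAMPLE

The failure at $\alpha=1$ can be checked by hand. Take $\mu=1$, $v_i=0$ and $h_i=(\cos i\varphi,\sin i\varphi)^T$ with $\varphi=\pi/(2L)$. Each update projects the error onto $h_i^\perp$, so $x_i=\xi_i(-\sin i\varphi,\cos i\varphi)^T$. For $i\ge L$,
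$$\xi_i=\big[\cos\varphi+\sin (L\varphi)\sin((L-1)\varphi)\big]\xi_{i-1}=2\cos\varphi\;\xi_{i-1},\qquad e_i=\xi_{i-1}\sin\varphi.$$
Ordinary LMS has the factor $\cos\varphi$ and converges. With downdating the error grows by at least $\sqrt2$ per step.

Here $h_i\perp h_{i-L}$, so predicting with $w_{i-1}$ in place of $w^d_{i-1}$ gives the same $e_i$. Corollary 1 of [1], which would keep these errors bounded, thus fails for every $L\ge2$ when $n\ge2$.

Table 1 evaluates the formulas of Section 2.2.

| | $L=10$ | $L=100$ |
|---|---|---|
| Stable for all inputs, $\alpha_-$ | 0.0110 | 0.000101 |
| Unstable for some input, $\alpha_+$ | 0.0269 | 0.000249 |
| Stationary limit, $\alpha_s$ | 0.105 | 0.0101 |
| White limit, from (3) with $\ell=L/100$ | 1.18 | 0.583 |
| Gain $\gamma$ as $\alpha\to0$ | 13.8 | 144 |

Table 1: Step-size limits and gain of the filter (1).

## 4. CONCLUSION

Reversing a gradient step does not preserve the robustness of LMS. The safe step size depends strongly on what is known about the inputs, and no step size avoids a worst-case energy gain of order $L^2$. Where little is known, the gradual filter (4) is the safer choice.

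We have not determined the exact constant in Theorem 1. Theorem 3 lets $n\to\infty$ before $t\to\infty$ and does not give the threshold at fixed $n$. As in [1], our inputs are general vectors, and the limits for tapped delay lines remain open.

## APPENDIX: PROOFS

Rescaling $h_i$ by $\sqrt\mu$ and the weights by $1/\sqrt\mu$, we take $\mu=1$.

### A.1. Two Identities

Let $p_j=d_j-h_j^Tw^d_{j-1}=e_j+v_j$ and $q_j=d_j-h_j^Tw_{j+L-1}$ be the residuals of sample $j$ on entering and on leaving the window. With $x^d=w-w^d$,
$$x^d_{i-1}=x_{i-1}+h_{i-L}q_{i-L},\qquad x_i=x^d_{i-1}-h_ip_i.$$
Put $G_{ji}=h_j^Th_i$. Since $q_j-p_j=h_j^T(x_{j+L-1}-x^d_{j-1})$,
$$q_j=p_j-\sum_{i=j}^{j+L-1}G_{ji}p_i+\sum_{i=j-L+1}^{j-1}G_{ji}q_i.\tag{6}$$
The update and the downdate of sample $j$ change $|x|^2$ by
$$-(2-G_{jj})p_j^2+2v_jp_j\qquad\text{and}\qquad(2+G_{jj})q_j^2-2v_jq_j,\tag{7}$$
respectively.

Call an input a *burst* if $h_j=0$ for $j\ge N$. Define $N\times N$ matrices
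$$D=\operatorname{diag}(G_{jj}),\qquad A=I+D/2,\qquad B=I-D/2.$$
Let $K$ have diagonal $D/2$, entries $K_{ji}=G_{ji}$ for $0<j-i<L$, and zeros elsewhere. If $x_\infty$ is the error after the last downdate, (6) and (7) give
$$(A-K)q=(B-K^T)p,\tag{8}$$
$$\tfrac12\big(|x_\infty|^2-|x_{-1}|^2\big)=q^TAq-p^TBp+v^T(p-q).\tag{9}$$

The matrix $A-K$ is unit lower triangular. So $q^TAq\le p^TBp$ holds for all solutions of (8) exactly when $A^{1/2}(A-K)^{-1}(B-K^T)B^{-1/2}$ is a contraction, that is, when
$$(B-K^T)B^{-1}(B-K)\preceq(A-K)A^{-1}(A-K^T).$$
The terms linear in $K$ cancel, leaving
$$K^TB^{-1}K-KA^{-1}K^T\preceq D.\tag{10}$$

### A.2. Proof of Theorem 1

(a) For a burst, write $K=D^{1/2}K_0D^{1/2}$. Here $K_0$ has diagonal $\frac12$ and $L-1$ subdiagonals with entries of modulus at most one. Thus $\|K_0\|\le L-\frac12$, and for $\alpha\le\alpha_-$,
$$K^TB^{-1}K\preceq\frac{\alpha(L-\frac12)^2}{1-\alpha/2}\,D\preceq D.$$
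By (9) and (10), $|x_\infty|\le|x_{-1}|$.

Given any input and any time $i$, replace the inputs after time $i$ by zero. This leaves $x_i$ unchanged. The remaining steps multiply it by matrices $I+h_jh_j^T$, none of which decreases a norm. Hence $|x_i|\le|x_\infty|\le|x_{-1}|$.

(b) Take $N=2L$ and $G_{ji}=\alpha$ for all $i,j$. Let $y$ be a unit vector supported on the first $L-1$ coordinates. On the whole line, a convolution and its adjoint give outputs of equal norm. Restricting to $[0,N)$ loses nothing from $Ky$. From $K^Ty$ it loses the entries $\alpha(y_0+\dots+y_r)$, $0\le r\le L-2$. Therefore
$$|Ky|^2-|K^Ty|^2=\alpha^2|Hy|^2,$$
where $H$ is the triangular matrix of ones of order $L-1$.

The inverse of $H^TH$ is a second-difference matrix with one fixed and one free end. Its least eigenvalue is $4\sin^2\frac\pi{4L-2}$, so $\|H\|=\eta$. For a maximizing $y$, the quadratic form on the left of (10) is at least $\alpha^2\eta^2/(1-\alpha/2)$. This exceeds $\alpha$ when $\alpha>\alpha_+$. Hence some solution $(p^*,q^*)$ of (8) has $q^{*T}Aq^*>p^{*T}Bp^*$.

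We now realize this solution approximately. In a noise-free run, with $\sigma_j=h_j^Tx_{-1}$,
$$p_j=\sigma_j-\sum_{i<j}G_{ji}p_i+\sum_{i\le j-L}G_{ji}q_i.$$
Together with (6), this determines $(p,q)$ recursively as a continuous function of $(G,\sigma)$. For $G_{ji}\equiv\alpha$, it also defines the $\sigma$ that produces $(p^*,q^*)$. With this $\sigma$, take
$$h_j=\big(\sqrt{\alpha-\delta^2\sigma_j^2},\ \delta\sigma_j\big)^T,\qquad x_{-1}=(0,1/\delta)^T.$$
Then $h_j^Tx_{-1}=\sigma_j$, and $G_{ji}\to\alpha$ as $\delta\to0$. By (9), $|x_\infty|>|x_{-1}|$ for small $\delta$.

This burst, followed by $L$ zeros, therefore has a transition matrix $M$ with $Mx=\rho x'$ for unit vectors $x,x'$ and some $\rho>1$. Let $R$ be a reflection exchanging $x$ and $x'$. The reflected burst has transition matrix $RMR$, which sends $x'$ to $\rho x$. Alternating the two bursts multiplies the error by $\rho^2$ every $6L$ steps. The prediction errors scale in the same way. They are not all zero, since $p=0$ would force $q=0$. ∎

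### A.3. Proof of Theorem 2

Now $A=1+\alpha/2$ and $B=1-\alpha/2$ are scalars. Extend $h_j=U^jh_0$ to all integers, and put
$$r_m=h_0^Th_m,\qquad\kappa(z)=\frac\alpha2+\sum_{m=1}^{L-1}r_mz^m.$$
For $i\ge L$, the vector $U^{-i}x_i$ evolves by the constant matrix
$$F=(I-h_0h_0^T)(I+h_{-L}h_{-L}^T)U^{-1}.$$
An eigenpair $Fy=zy$ with $z\ne0$ gives a two-sided complex solution $x_i=z^iU^iy$, with residuals $p_j=pz^j$ and $q_j=qz^j$. By (6) and (7),
$$(A-\kappa(1/z))\,q=(B-\kappa(z))\,p,\tag{11}$$
$$\tfrac12(1-|z|^{-2})|y|^2=A|z|^{-2L}|q|^2-B|p|^2.\tag{12}$$
If $p=q=0$, then $x_i$ is constant and orthogonal to every input. This is impossible when the inputs span $\mathbb R^n$.

For $|z|=1$, write $\kappa=\kappa(z)$. The two coefficients in (11) cannot both vanish, so $(p,q)$ is a multiple of $(A-\bar\kappa,\,B-\kappa)$. Moreover,
$$A|B-\kappa|^2-B|A-\bar\kappa|^2=\alpha\big(|\kappa|^2-AB\big).\tag{13}$$

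(a) The condition $\alpha<\alpha_s$ is equivalent to $\alpha^2(L-\frac12)^2<AB$. On the unit circle $|\kappa|\le\alpha(L-\frac12)$, so (13) is negative. By (12), $F$ has no eigenvalue on the circle.

The same holds when $h_0$ is scaled down. For a small enough scale, $x_{L-1}$ can be any vector, and Theorem 1(a) shows that all solutions are bounded. All eigenvalues then lie strictly inside the circle. By continuity they remain inside up to the original scale.

(b) At $\varphi=0$ the eigenvalues of $F$ are $1-\alpha^2$ and $1$. Let $z(\varphi)$ be the eigenvalue tending to $1$, and normalize $|p|^2+|q|^2=1$. By (11), every limit point of $(p,q)$ is a nonzero multiple of $(A-\kappa,B-\kappa)$, with $\kappa=\alpha(L-\frac12)$. For $\alpha>\alpha_s$, (13) is positive. So (12) gives $|z(\varphi)|>1$ for small $\varphi>0$.

It remains to reach this solution from the initial state. If $\alpha\ne1$, the map $x_{-1}\mapsto x_{L-1}$ is invertible. If $\alpha=1$ and $\varphi$ is small, its range is $h_{L-1}^\perp$, which contains the required vector. ∎

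### A.4. Proof of Theorem 3

Put $a=\alpha^2$. In the first three steps, time indices are at most $Tn$ for a fixed $T$. For a random quantity, $O(\delta)$ means that each $L^r$ norm, $r<\infty$, is at most $C_r\delta$, uniformly in $n$ and the indices.

*Step 1: Moments.* Let $\Psi$ be a product of consecutive factors $I\pm\alpha uu^T$ from (2). We claim that for every integer $k\ge1$,
$$n^{-1}E\operatorname{tr}(\Psi^T\Psi)^k\le C_k.\tag{14}$$
We use the Lieb–Thirring inequality, $\operatorname{tr}(XY)^k\le\operatorname{tr}X^kY^k$ for $X,Y\succeq0$ [13]. Since $E(I\pm\alpha uu^T)^{2k}\preceq(1+C/n)I$, appending an independent factor multiplies the left side of (14) by at most $1+C/n$.

The factors in any $L$ consecutive steps are independent, so (14) holds for their products. A general $\Psi$ is a product of a bounded number of these. Hölder's inequality, for Schatten norms and for expectations, then gives (14).

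By Jensen's inequality, $|\Psi u|^{2k}\le u^T(\Psi^T\Psi)^ku$ for a unit vector $u$. Rotational invariance now shows that $\Psi u=O(1)$ whenever $u$ is independent of $\Psi$. In particular $x_i=O(1)$.

For $1\le j\le k<j+L$, let $\Psi_{kj}$ be the product for steps $j+1,\dots,k$. It does not involve $u_j$. We claim that
$$E\,(u_j^T\Psi_{kj}u_j-1)^2\le C/n.\tag{15}$$
Condition on $u_j$ and apply the factors to it one at a time. If $y$ is the current vector, the next factor multiplies $u_j^Ty$ in conditional mean by $1\pm\alpha/n$. The conditional variance is at most $3\alpha^2|y|^2/n^2$. There are $O(n)$ factors and their signs alternate, so all consecutive products of these means are $1+O(1/n)$. Summing the martingale variances gives (15).

*Step 2: Leaving one input out.* Set $x_k=0$ for $k<0$. For $j\ge1$, let $y_j=(I+\alpha u_{j-L}u_{j-L}^T)x_{j-1}$ be the error just before update $j$. For $j\le k<j+L$,
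$$x_k=\Psi_{kj}y_j-\alpha(u_j^Ty_j)\Psi_{kj}u_j.$$
The pair $(\Psi_{kj},y_j)$ is independent of $u_j$. Hence $x_k-\Psi_{kj}y_j$ and $u_j^Tx_k$ are both $O(n^{-1/2})$. By (15) and Hölder's inequality,
$$u_j^Tx_k=u_j^T(\Psi_{kj}y_j-\alpha y_j)+\rho_{kj},\qquad\|\rho_{kj}\|_{L^{3/2}}\le C/n.$$
If $k<j$, or if $j\le0$ and $k<j+L$, then $x_k$ is itself independent of $u_j$.

It follows that each update and each downdate moves the error by $O(n^{-1/2})$. For $j=i-L$ and $0\le k<i$ we therefore obtain
$$nE(u_j^Tx_k)(u_j^Tx_{i-1})=E\,(x_k-\alpha\mathbf 1_{k\ge j}\,x_{j-1})^T(x_{i-1}-\alpha x_{j-1})+O(n^{-1/2}).$$
Since $u_i$ is independent of $(x_k,y_i)$,
$$nE(u_i^Tx_k)(u_i^Ty_i)=Ex_k^Tx_{i-1}+O(n^{-1/2}),\qquad nE(u_i^Ty_i)^2=E|x_{i-1}|^2+O(n^{-1/2}).$$

*Step 3: The limit.* Insert these estimates in
$$x_i-x_{i-1}=\alpha u_j(u_j^Tx_{i-1})-\alpha u_i(u_i^Ty_i),$$
$$|x_i|^2-|x_{i-1}|^2=\alpha(2+\alpha)(u_j^Tx_{i-1})^2-\alpha(2-\alpha)(u_i^Ty_i)^2.$$
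The increments in $i$ of $Ex_k^Tx_i$ (for $i>k$) and of $E|x_i|^2$ are $O(1/n)$. So $E|x_i-x_k|^2\le C|i-k|/n$ for $i,k\ge0$. The interpolated kernels $Ex_{sn}^Tx_{tn}$ are thus bounded and equicontinuous on $[0,T]^2$.

Let $C(s,t)$ be a subsequential limit, extended by zero to negative arguments, and let $Q(t)=C(t,t)$. Then $Q(0)=1$, and the following hold in integrated form for $t>s\ge0$:
$$\partial_tC(s,t)=-a\Big[C(s,t-\ell)+\mathbf 1_{s>t-\ell}\big(C(t-\ell,t)-\alpha Q(t-\ell)\big)\Big],\tag{16}$$
$$Q'(t)=2aQ(t)-a(2+\alpha)\big[2C(t-\ell,t)-\alpha Q(t-\ell)\big].\tag{17}$$
Gronwall's inequality, applied to the supremum over $[0,t]^2$, shows that this system has a unique solution and that it grows at most exponentially. This proves the convergence. Also $C(s,t)^2\le Q(s)Q(t)$.

*Step 4: The Laplace transform.* Let $\nu_0$ be the abscissa of convergence of
$$\hat Q(\nu)=\int_0^\infty e^{-2\nu t}Q(t)\,dt.$$
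By (17), $|Q'(t)|$ is bounded by a constant times $Q(t)+Q(t-\ell)$. So $e^{-2\nu t}Q(t)$ has an integrable derivative, and is bounded, whenever $\nu>\nu_0$. The exponent in the theorem is therefore $2\nu_0$.

For real $\nu>\nu_0$ and $0\le\tau\le\ell$, put
$$\epsilon=e^{-\nu\ell},\qquad Y(\tau)=\int_0^\infty e^{-\nu(2s+\tau)}C(s,s+\tau)\,ds,\qquad\beta=Y(\ell)-\alpha\epsilon Y(0).$$
Then $Y(0)=\hat Q$, and (16) gives
$$Y'(\tau)=-\nu Y(\tau)-a\epsilon\big[Y(\ell-\tau)+\beta e^{\nu\tau}\big].$$
The function $Z(\tau)=Y(\tau)+\beta e^{\nu(\ell-\tau)}$ consequently satisfies
$$Z'(\tau)=-\nu Z(\tau)-a\epsilon Z(\ell-\tau).$$
Its definition and (17) give, respectively,
$$2\epsilon Z(0)-Z(\ell)=(2-\alpha)\epsilon\hat Q,\qquad 1=2(\nu-a)\hat Q+a(2+\alpha)\epsilon Z(\ell).\tag{18}$$

The pair $\big(Z(\frac\ell2+y),Z(\frac\ell2-y)\big)$ is a constant multiple of the solution of
$$f'=-\nu f-a\epsilon g,\qquad g'=\nu g+a\epsilon f,\qquad f(0)=g(0)=1.$$
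Write $f_1=f(\ell/2)$ and $g_1=g(\ell/2)$. Eliminating the constant from (18) gives
$$\Delta(\nu)\hat Q(\nu)=P(\nu),\qquad P=2\epsilon g_1-f_1,\qquad\Delta=2(\nu-a)P+a(4-a)\epsilon^2f_1.\tag{19}$$
Both $P$ and $\Delta$ are entire functions of $\nu$. At $\nu=0$ we have $f=\cos ay-\sin ay$ and $g=\cos ay+\sin ay$. So, with $b=a\ell/2$,
$$P(0)=\cos b+3\sin b,\qquad\Delta(0)=a\big[(2-a)\cos b-(10-a)\sin b\big].$$

*Step 5: The case $\ell<\ell_*$.* Here $\Delta(0)>0$ and $a\ell<2\arctan\frac15<\frac12$. For $\nu\ge0$, the function $\sigma(y)=e^{2\nu y}f(y)/g(y)$ obeys
$$\sigma'=-a\epsilon\big(e^{2\nu y}+e^{-2\nu y}\sigma^2\big),\qquad\sigma(0)=1.$$
On $[0,\ell/2]$ this gives $-a(1+\sigma^2)\le\sigma'\le0$, so $\tan(\frac\pi4-ay)\le\sigma\le1$. Since $f$ and $g$ cannot vanish together, $g$ stays positive.

Put $\sigma_1=\sigma(\ell/2)=f_1/(\epsilon g_1)$. Then $P=\epsilon g_1(2-\sigma_1)>0$, and
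$$\frac\Delta P=2\nu-2a+a\epsilon^2\,\frac{(4-a)\sigma_1}{2-\sigma_1}.$$
The last fraction increases with $\sigma_1$. At $\sigma_1=\tan(\frac\pi4-b)$, which is the value for $\nu=0$, it exceeds $2$ because $\Delta(0)>0$. Hence, for all $\nu\ge0$,
$$\Delta/P>2\nu-2a(1-e^{-2\nu\ell})\ge2\nu(1-2a\ell)\ge0.$$
So $P/\Delta$ is analytic near every real $\nu\ge0$. By Landau's theorem [14], the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite. Therefore $\nu_0<0$.

*Step 6: The case $\ell>\ell_*$.* If $a\ell\le\pi/2$, then $P(0)>0>\Delta(0)$. Were $\nu_0\le0$, (19) would make $\hat Q(\nu)$ negative for small $\nu>0$. So $\nu_0>0$.

If $a\ell>\pi/2$, consider $m(t)=C(0,t)$. By (16), $m'(t)=-am(t-\ell)$, so its Laplace transform is $1/(\zeta+ae^{-\zeta\ell})$. Choose $y\in(\frac\pi2,\pi)$ with $ye^{-y\cot y}/\sin y=a\ell$. Then $\zeta=(-y\cot y+\mathrm iy)/\ell$ is a pole with positive real part. Since $m^2\le Q$, again $\nu_0>0$. ∎

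### A.5. Proof of Theorem 4

*Upper bound.* Replace the inputs from time $N$ on by zero, which leaves the earlier errors unchanged. Let $\alpha$ be small. Implied constants depend only on $L$.

The skew-symmetric matrix $S=(K^T-K)/\alpha$ equals $V^T(S_0\otimes I)V$. Here $V$ is the isometry $(y_j)\mapsto(y_jh_j/\sqrt\alpha)$, and $S_0$ is a Toeplitz matrix whose symbol has modulus $2|\sum_{m=1}^{L-1}\sin m\theta|$. Hence $\|S\|\le s_L$.

By (8), $(A-K)(p-q)=\alpha(I+S)p$. It follows that
$$p-q=\alpha(I+S)p+O(\alpha^2|p|),\qquad B|p|^2-A|q|^2=\alpha|p|^2+O(\alpha^2|p|^2).$$
Using $|x_\infty|^2\ge0$ in (9) gives
$$|p|^2\le p^T(I-S)v+\frac{|x_{-1}|^2}{2\alpha}+O(\alpha)\big(|p|^2+|v|^2\big).$$
This first shows $|p|^2=O(|v|^2+|x_{-1}|^2/\alpha)$. Completing the square then gives
$$\big|p-\tfrac12(I-S)v\big|^2\le\tfrac14|(I-S)v|^2+O(\alpha)|v|^2+O(1/\alpha)|x_{-1}|^2.$$
Now $e=[p-\frac12(I-S)v]-\frac12(I+S)v$, and $|(I\pm S)v|^2\le(1+s_L^2)|v|^2$. Therefore
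$$|e|\le\Big(\sqrt{1+s_L^2}+O(\alpha)\Big)|v|+O(\alpha^{-1/2})|x_{-1}|,$$
and so $\gamma(\alpha,L)\le\sqrt{1+s_L^2}+O(\alpha)$.

*Lower bound.* If $\alpha>\alpha_+$, embed the input of Theorem 1(b) in $\mathbb R^3$ and replace its zeros by $(0,0,\sqrt\alpha)^T$. The divergence persists, so $\gamma=\infty$. We may therefore assume $\alpha\le\alpha_+$, and in particular $\alpha<1$.

Let $\theta\in(0,\pi)$ attain $s_L$, and take the stationary input
$$h_j=\sqrt\alpha\,\big(\sqrt{1-\delta^2},\ \delta\cos j\theta,\ \delta\sin j\theta\big)^T.$$
Let $z=e^{\mathrm i\psi}$ with $\psi=\theta+\delta^2/\xi$, where $\xi\ne0$ is fixed and $\delta$ is small. In the notation of A.3, put
$$p=A-\bar\kappa,\qquad q=B-\kappa,\qquad x_i=q\sum_{j\le i-L}h_jz^j-p\sum_{j\le i}h_jz^j.$$
The geometric series are summed in Abel's sense. Define $v_j=pz^j-h_j^Tx^d_{j-1}$, which has the form $vz^j$. Because (11) holds, this is an exact two-sided solution of the filter equations, with residuals $pz^j$ and $qz^j$.

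The Abel sum $\sum_{m\ge1}r_mz^{-m}$ equals $-\alpha/2+\mathrm iX$, where
$$X=-\frac\alpha2(1-\delta^2)\cot\frac\psi2-\frac{\alpha\delta^2}4\Big[\cot\frac{\psi-\theta}2+\cot\frac{\psi+\theta}2\Big].$$
Consequently
$$v=p+p\sum_{m\ge1}r_mz^{-m}-q\sum_{m\ge L}r_mz^{-m}=AB-|\kappa|^2+\mathrm iX(\alpha+2\mathrm i\operatorname{Im}\kappa).\tag{20}$$
Since $\alpha<1$, the first $L$ updates are invertible. We can thus choose $x_{-1}$ so that the filter follows the real part of this solution from time $L-1$ on. Letting $N\to\infty$ in Definition 1 gives $\gamma\ge|p/v-1|$, provided $v\neq0$.

Now let $\delta\to0$. Then $\kappa$ tends to $\alpha(\frac12+\sum_{m=1}^{L-1}e^{\mathrm im\theta})$, so in the limit $2\operatorname{Im}\kappa=\alpha s$ with $|s|=s_L$. Also $X\to-\frac\alpha2(\cot\frac\theta2+\xi)$, which can be any real number but one.

Suppose that $|\kappa|^2<AB$ in the limit. As $X$ varies, (20) traces a line that misses the origin. So $p/v$ traces a circle through the origin, with centre
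$$c=\frac{(A-\bar\kappa)(1-\mathrm is)}{2(AB-|\kappa|^2)}.$$
Hence
$$\gamma(\alpha,L)\ge|c|+|c-1|.\tag{21}$$
As $\alpha\to0$ the supposition holds and $c\to(1-\mathrm is)/2$. The right side of (21) tends to $\sqrt{1+s_L^2}$, which proves the stated limit.

For the uniform bound, note that $\sqrt{1+s_L^2}\le2L-1$, so only $L\ge4$ needs proof. Then $\alpha\le\pi^2/49$ and $|\kappa|\le\pi^2/(4L-2)<0.71$, so the supposition holds. Since $A\ge1\ge AB$, (21) yields
$$\gamma\ge2|c|-1\ge\frac{\sqrt{1+s_L^2}}{1+|\kappa|}-1\ge\sqrt{1+s_L^2}-\frac{\pi^2}2-1.\qquad∎$$

### A.6. Proof of Theorem 5

Use vectors with $N+L-1$ blocks of length $n$, indexed by $k=-L+1,\dots,N-1$. Let $H_i$ equal $h_i/\sqrt L$ in the blocks $i-L<k\le i$ and zero elsewhere. Let every block of $W$ equal $(w-w_{-1})/\sqrt L$. Then
$$H_i^TW=h_i^T(w-w_{-1}),\qquad H_i^TH_j=\Big(1-\frac{|i-j|}L\Big)_+h_i^Th_j.$$
Run ordinary LMS from zero, with inputs $H_i$ and observations $d_i-h_i^Tw_{-1}$. By induction it has the same residuals and prediction errors as (4).

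Since $|H_i|\le1$, the first formula in (7) shows that each step changes its squared weight error by at most $v_i^2-(p_i-v_i)^2$. Summing gives (5), because $|W|^2=\frac{N+L-1}L|w-w_{-1}|^2$.

For the last assertion, take $n=1$ and $v_i=0$. Let $h_i=1$ when $L$ divides $i$, and $h_i=0$ otherwise. Any filter of the stated kind predicts with $w_{-1}$ at each nonzero input. For $N\equiv1\pmod L$ this gives equality in (5). ∎
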